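# Counting Latent Variables in Ill-Conditioned Gaussian Graphical Models of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large eigenvalue of a covariance matrix can come from a latent variable or from a sparse network with a nearly singular precision matrix. Factor analysis usually excludes the second source by assumption. We show that the two can be told apart, and we find the cost of doing so. We consider $T$ independent observations of $p$ variables, with $C\log p\le T\le p$, from a Gaussian graphical model in which the number of latent variables and the degree of the conditional graph have fixed, known bounds. No eigenvalue condition is imposed. With high probability, a polynomial-time estimator does not overcount the latent variables, and counts all those of strength at least a constant multiple of $p\log p/T$. Strength measures the direct effect that remains after conditioning on a bounded number of observed variables. For degree three or more this threshold is optimal up to a constant, although $\sqrt{p/T}$ suffices in well-conditioned networks. If the direct effects are evenly spread, we also estimate the standardized conditional precision matrix entrywise at the rate $\sqrt{\log p/T}$. In contrast, the marginal precision matrix has no uniformly consistent estimator in spectral norm when $T=o(\sqrt p)$, even with degree three and one pervasive factor.

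**Key words:** Condition number, latent Gaussian graphical model, minimax threshold, number of factors, spurious factors.

## 1 Introduction

When many variables move together, there are two standard explanations. A few unobserved variables may act on all of them, or local interactions may carry disturbances across the whole system. In economics this is the question of aggregate shocks versus network propagation [1, 10]. Principal components do not settle it, since strongly dependent noise can produce dominant eigenvalues when there is no factor at all [18].

The Gaussian graphical model with latent variables [5] contains both mechanisms. Given the latent variables, the observed ones have a sparse precision matrix $\Omega_\varepsilon$. Tang, Fan and Kong [23] connected this model to approximate factor analysis [4, 8]. Their IPOD method counts the latent variables by an eigenvalue ratio, removes that many principal components, and estimates $\Omega_\varepsilon$ from what is left. Their sparsity class allows $\Omega_\varepsilon$ to be nearly singular, but a separate condition attributes every diverging covariance eigenvalue to a latent variable. The network explanation is thus excluded in advance.

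Related work has the same restriction. The usual estimators of the number of factors require weak idiosyncratic dependence [2, 3, 17], and weak-factor theory measures the factors against the idiosyncratic covariance [6, 9]. The guarantees for latent graphical models in [5, 21, 22, 26] depend on extreme eigenvalues or eigengaps. Without latent variables, Misra, Vuffray and Lokhov [16] learned graphs of degree $d$ with no condition-number assumption in time $p^{O(d)}$, and faster algorithms exist for attractive and walk-summable models [11]. Ill-conditioned factor designs with diagonal $\Omega_\varepsilon$ are studied in [13]. We know of no earlier guarantee that allows both latent variables and an arbitrarily ill-conditioned unknown network when $T\ll p$.

In this study we treat that case. We assume independent observations, bounded degree, a bounded number of latent variables, and $C\log p\le T\le p$. There are three contributions.

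First, we determine the minimax threshold for counting latent variables. Our estimator needs no condition on eigenvalues, edge strengths or incoherence. With high probability it reports no spurious factor and finds every factor whose strength, defined in (2.4), exceeds a constant multiple of $p\log p/T$. Pervasive factors, whose strength is of order $p$, are therefore counted from $O(\log p)$ observations. Below a smaller multiple of $p\log p/T$, no test can distinguish one latent variable from none, already at degree three. Since $\sqrt{p/T}$ suffices for well-conditioned networks, dropping the eigenvalue bound squares the threshold and adds a logarithm.

Second, ill-conditioning does not change the rate for learning the graph. When the direct effects of the latent variables are evenly spread, we estimate the standardized entries of $\Omega_\varepsilon$ at the rate $\sqrt{\log p/T}$, whatever the strength of the factors. Above the counting threshold we also estimate the space spanned by these effects.

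Third, the spectral-norm guarantee of [23] for the marginal precision matrix has no counterpart here. Uniformly consistent estimation is impossible when $T=o(\sqrt p)$, even with one pervasive factor.

Section 2 gives the model, the method and the theorems, and Section 3 works through examples. The conditions are collected in Appendix A and the proofs in Appendix B.

## 2 The nodewise approach and main results

### 2.1 Model setting and method

Let $y_t\in\mathbb R^p$ be observed and $f_t\in\mathbb R^K$ be latent, where $K=0$ is allowed. Independently for $t=1,\dots,T$,

$$
(y_t',f_t')'\sim N(0,\Theta^{-1}),\qquad 
\Theta=\begin{pmatrix}\Omega_\varepsilon&\Phi\\ \Phi'&\Omega_f\end{pmatrix}. \tag{2.1}
$$

Then $y_t=Bf_t+\varepsilon_t$, where $B=-\Omega_\varepsilon^{-1}\Phi$ and $\varepsilon_t\sim N(0,\Omega_\varepsilon^{-1})$ is independent of $f_t$. In matrix form, $Y=FB'+E$ with $Y\in\mathbb R^{T\times p}$. The precision matrix of $y_t$ is

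$$
\Omega=\Omega_\varepsilon-\Phi\Omega_f^{-1}\Phi'. \tag{2.2}
$$

We assume that the graph of $\Omega_\varepsilon=(\omega_{ij})$ has maximum degree at most $d$ and that $K\le\bar K$, for known $d,\bar K\ge1$. Put

$$
q=160\bar K^2,\qquad s=d(q+1),\qquad r=(\bar K+1)(s+d). \tag{2.3}
$$

Write $\partial i$ for the set of neighbors of $i$, and $\partial A=\bigcup_{a\in A}\partial a$. The $i$th column of $Y$ is $Y_i$. Angle brackets denote linear span, $P_U$ is the orthogonal projection onto $U$, and $\|\cdot\|$ is the Euclidean or spectral norm.

Let $\phi_i'$ be the $i$th row of $\Phi$ divided by $\sqrt{\omega_{ii}}$. It is the standardized direct effect of the latent variables on variable $i$, up to sign. Let $\Pi$ be the projection onto the column space of $(\phi_1,\dots,\phi_p)'$, and let $\Gamma_J=\operatorname{cov}(f_t\mid y_{t,J})$. For $1\le k\le K$, the **$k$th strength** is

$$
\nu_k=\min_{|J|\le r}\ \min_{\substack{\mathcal S\subset\mathbb R^K\\ \dim \mathcal S=K-k+1}}\ \sum_{i=1}^p\min\big\{1,\ \|P_{\mathcal S}\Gamma_J^{1/2}\phi_i\|^2\big\}. \tag{2.4}
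$$

For $K=1$ this is $\min_J\sum_i\min\{1,\phi_i^2\Gamma_J\}$. The conditioning discounts a factor that a few observed variables already reveal. The cap discounts a factor that acts on only a few variables.

The strengths are unchanged by rescaling the observed variables or by an invertible linear change of $f_t$. Suppose $\operatorname{cov}(f_t)=I$, the entries of $B$ are bounded, and the eigenvalues of $\Omega_\varepsilon$ are bounded above and below. Then $\Gamma_J^{-1}$ and $\phi_i$ are bounded, so $\nu_k$ is of the order of the $k$th eigenvalue of $B'B$. Thus (2.4) extends the usual notion of factor strength.

Our method combines nodewise regression [15] with principal components of the residuals. For a subspace $U\subset\mathbb R^T$, let $\hat m_i(U)$ be the best least-squares fit to $Y_i$ among the spaces $U+\langle Y_J\rangle$ with $i\notin J$ and $|J|\le s$. Define

$$
\hat\sigma_i^2=\frac{\|Y_i-\hat m_i(\{0\})\|^2}{T},\qquad 
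R_i(U)=\frac{Y_i-\hat m_i(U)}{\hat\sigma_i},\qquad 
Q(U)=\sum_i\|R_i(U)\|^2 .
$$

Ties are broken by a fixed rule.

**Step 1.** Set $U_0=\{0\}$. Given $U_l$, let $H_l$ be the span of the $q$ leading left singular vectors of the matrix with columns $R_i(U_l)$. Let $U_{l+1}$ minimize $Q$ among the spaces

$$
H_l+\langle \hat m_a(U_l):a\in A\rangle,\qquad |A|\le q. \tag{2.5}
$$

Call the result of $\lceil\log_2T\rceil$ updates $\hat U$.

**Step 2.** Put $Q_k=\min_{|A|\le k}Q(\langle\hat m_a(\hat U):a\in A\rangle)$ and

$$
\hat K=\min\{0\le k\le\bar K:\ Q_k\le Q(\hat U)+C_0\,p\log p\}, \tag{2.6}
$$

with $\hat K=\bar K$ if the set is empty. Let $\tilde U$ be a space attaining $Q_{\hat K}$.

**Step 3.** For each $i$, rerun Step 1 with variable $i$ deleted. Regress $Y_i$ on the best $s$ vectors among the other columns of $Y$ and their final fitted values from that run. Call the residual $\hat\xi_i$, and set

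$$
\hat\omega_{ij}=\frac{T\,\hat\xi_i'\hat\xi_j}{\|\hat\xi_i\|^2\|\hat\xi_j\|^2}. \tag{2.7}
$$

Finally, write $\hat m_i(\tilde U)$ as a vector $u_i\in\tilde U$ plus a combination of the selected columns of $Y$. Let $\hat\Pi$ be the projection onto the row space of the matrix with columns $\hat\omega_{ii}^{1/2}u_i$.

The update (2.5) has two parts because a sparse regression may use its regressors as proxies for the latent variables. The resulting errors can be shared by many variables. The principal components capture the shared part, and the rest averages out over the set $A$.

The procedure uses $p^{O(d\bar K^2)}$ least-squares fits and singular value decompositions. This is polynomial for fixed $d$ and $\bar K$. We have not optimized the constants and do not claim that the exhaustive searches are practical.

### 2.2 Main results

The constants $C_0,\dots,C_3$ depend only on $d$ and $\bar K$. Conditions 1 and 2 in Appendix A consist of the model above and the requirement $C_1\log p\le T\le p$.

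**Theorem 2.1.** *Under Conditions 1 and 2, with probability at least $1-p^{-1}$,*

$$
\#\Big\{k:\ \nu_k\ge C_2\frac{p\log p}{T}\Big\}\ \le\ \hat K\ \le\ K .
$$

*In particular, on this event $\hat K=K$ if $K=0$ or $\nu_K\ge C_2\,p\log p/T$.*

The next theorem shows that the threshold is optimal, including the logarithm. Let $\mathcal M_0$ be the set of models (2.1) with $K=0$ and degree at most three. Let $\mathcal M_1(\nu)$ be the set with $K=1$, degree at most three, $\nu_1\ge\nu$ and $\max_i\Pi_{ii}\le12/p$.

**Theorem 2.2.** *Let $r$ in (2.4) be any fixed positive integer, let $T\ge\log p$, and put $\nu=p\log p/\{264(r+1)T\}$. As $p\to\infty$,*

$$
\inf_\psi\Big\{\sup_{\mathcal M_0}P(\psi=1)+\sup_{\mathcal M_1(\nu)}P(\psi=0)\Big\}\to1,
$$

*where the infimum is over all tests based on $Y$.*

For comparison we record the well-conditioned case. It follows from a standard eigenvalue-difference argument in the spirit of [17].

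**Proposition 2.1.** *Assume Conditions 1 and 2, and that the eigenvalues of $\Omega_\varepsilon$ lie in $[M^{-1},M]$ for a known constant $M$. There are a constant $C=C(M,\bar K)$ and an estimator that equals $K$ with probability tending to one whenever $K=0$ or $\nu_K\ge C\sqrt{p/T}$.*

We turn to the graph and the direct effects. Condition 3 requires $\max_i\Pi_{ii}\le\mu/p$ and $T\ge C_1\mu\log p$ for some $\mu\ge1$.

**Theorem 2.3.** *Under Conditions 1–3, the following hold with probability at least $1-p^{-1}$.*

*(a) Whatever the strengths of the latent variables,*

$$
\max_{i,j}\frac{|\hat\omega_{ij}-\omega_{ij}|}{\sqrt{\omega_{ii}\omega_{jj}}}\le C_3\sqrt{\frac{\mu\log p}{T}} .
$$

*(b) If also $K\ge1$ and $\nu_K\ge C_2\,\mu p\log p/T$, then*

$$
\|\hat\Pi-\Pi\|\le C_3\sqrt{\frac{\mu\,p\log p}{T\nu_K}} .
$$

For bounded $\mu$, the rate in (a) is the minimax rate for well-conditioned models with no latent variables [20]. Thresholding recovers the graph when every nonzero $|\omega_{ij}|/\sqrt{\omega_{ii}\omega_{jj}}$ exceeds a large enough multiple of this rate.

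Theorem 2.3 estimates the sparse term in (2.2) and the range of the low-rank term. The size of the low-rank term cannot be estimated from so few observations.

**Theorem 2.4.** *Let $r$ be fixed and $T=o(\sqrt p)$. Let $\mathcal M$ consist of the models in $\mathcal M_1(p/(3r+9))$ with $1/2\le\omega_{ii}\le3$ for all $i$. Then*

$$
\liminf_{p\to\infty}\ \inf_{\hat\Omega}\ \sup_{\mathcal M}P\big(\|\hat\Omega-\Omega\|\ge1/3\big)\ge\tfrac12 .
$$

In these models each row of $\Omega_\varepsilon$ has at most four nonzero entries and absolute sum at most 12. Hence $\Omega_\varepsilon$ belongs to the sparsity class of [23]. The inverse sample covariance matrix is consistent on $\mathcal M$ when $T/p\to\infty$. We do not determine where the transition lies between $\sqrt p$ and $p$.

## 3 Examples

### 3.1 A spurious factor

Let $K=0$ and $\Omega_\varepsilon=\mathcal L+p^{-1}I$, where $\mathcal L$ is the Laplacian of a 3-regular expander. The covariance matrix has one eigenvalue equal to $p$, with a constant eigenvector. All other eigenvalues are bounded above and below. This is the spectrum that [23] associates with one latent variable. Theorem 2.1 gives $\hat K=0$ with high probability.

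### 3.2 A hidden factor

Let $y_{ti}=(-1)^if_t+\varepsilon_{ti}$, where $\operatorname{var}(f_t)=1$ and $\varepsilon_{ti}$ is a standard Gaussian random walk in $i$. The graph is a path. The $k$th eigenvalue of $\Omega_\varepsilon^{-1}$ is of order $p^2/k^2$, and the factor changes it by at most $p$. The leading $o(\sqrt p)$ eigenvalues are therefore asymptotically unaffected.

On the other hand, $\phi_i^2=8$ for $1<i<p$. Taking successive differences of the variables in $J$ shows that $\Gamma_J\ge1/(1+4r)$. So $\nu_1\asymp p$, and the factor is found from $O(\log p)$ observations.

### 3.3 Simultaneous equations

Suppose $y_t=Wy_t+\Lambda f_t+e_t$, where $e_t\sim N(0,D)$ is independent of $f_t$ and $D$ is diagonal and positive definite. Then $\Omega_\varepsilon=(I-W)'D^{-1}(I-W)$. This matrix has bounded degree if $W$ has a bounded number of nonzero entries in each row and column. Theorem 2.1 applies whenever $I-W$ is invertible, with $W$ unknown and without a stability assumption.

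# Appendices

## A Technical conditions

**Condition 1.** The vectors $(y_t',f_t')'$ are independent and follow (2.1) with $\Theta$ positive definite. Each row of $\Omega_\varepsilon$ has at most $d$ nonzero off-diagonal entries, and $0\le K\le\bar K$.

**Condition 2.** We have $p\ge2$ and $C_1\log p\le T\le p$, where $C_1$ is sufficiently large.

**Condition 3.** For some $\mu\ge1$, $\max_i\Pi_{ii}\le\mu/p$ and $T\ge C_1\mu\log p$.

Condition 3 is used only in Theorem 2.3, and the procedure does not need to know $\mu$. Unlike [23], we do not treat serial dependence or approximate sparsity.

## B Proofs

Below, $C$ denotes constants that depend only on $d$ and $\bar K$, and not on the choice of $C_1$ or $C_2$. Standard bounds for Gaussian matrices can be found in [24].

The procedure is equivariant under rescaling of the variables, so in analyzing it we take $\omega_{ii}=1$. Then $\|\Omega_\varepsilon\|\le d+1$, and

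$$
Y_i=m_i+\xi_i,\qquad m_i=-\sum_{j\in\partial i}\omega_{ij}Y_j-F\phi_i .
$$

The matrix $\Xi=(\xi_1,\dots,\xi_p)=E\Omega_\varepsilon$ has independent $N(0,\Omega_\varepsilon)$ rows. For every set $I$, the columns $\Xi_I$ are independent of $(F,Y_{I^c})$.

We use two elementary facts. First,

$$
\phi_i=\sum_{a\in A}c_a\phi_a\quad\Longrightarrow\quad m_i-\sum_{a\in A}c_am_a\in\langle Y_{\partial i\cup\partial A}\rangle . \tag{B.1}
$$

Second, suppose $m_i-x$ lies in a subspace $\mathcal L$ with $\|P_{\mathcal L}\xi_i\|^2\le\eta$. Expanding the square gives

$$
\tfrac12\|m_i-x\|^2-2\eta\ \le\ \|Y_i-x\|^2-\|\xi_i\|^2\ \le\ 2\|m_i-x\|^2+\eta . \tag{B.2}
$$

### B.1 Lemma B.1 and its proof

For a subspace $U\subset\mathbb R^T$, define

$$
\eta_i(U)=\max_{i\notin J,\ |J|\le s}\|P_{U+\langle m_i,Y_J\rangle}\xi_i\|^2 .
$$

**Lemma B.1.** *Under Conditions 1 and 2, the following hold with probability at least $1-(2p)^{-1}$.*

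*(i) $\|\Xi\|^2\le Cp$, $\max_i\|\xi_i\|^2\le2T$, and $\max_{i,j}|\xi_i'\xi_j/T-\omega_{ij}|\le C\sqrt{\log p/T}$.*

*(ii) $\operatorname{dist}^2(Y_i,\langle Y_J\rangle)\ge T/2$ whenever $i\notin J$ and $|J|\le s$.*

*(iii) $F'(I-P_{\langle Y_J\rangle})F\succeq T\Gamma_J/2$ whenever $|J|\le r$.*

*(iv) $\sum_i\eta_i(U)\le Cp\log p$ for every subspace $U$ of dimension at most $2q$.*

*Proof.* Part (i) is standard. The squared distance in (ii) is at least $\operatorname{dist}^2(\xi_i,\langle m_i,Y_J\rangle)$, which is conditionally chi-squared with at least $T-s-1$ degrees of freedom. The matrix in (iii) is Wishart with scale $\Gamma_J$ and $T-|J|$ degrees of freedom. Union bounds prove (ii) and (iii).

For (iv), fix a set $I$ containing no edge and condition on $(F,Y_{I^c})$. For $i\in I$, the vectors $m_i$ are then fixed, and the $\xi_i$ are independent $N(0,I_T)$. Put

$$
X_I=\sup_U\sum_{i\in I}\ \max_{J\subset I^c,\,|J|\le s}\|P_{U+\langle m_i,Y_J\rangle}\xi_i\|^2 .
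$$

At most $p^{s+1}$ fixed spaces $\mathcal L=\langle m_i,Y_J\rangle$ appear here.

The map $U\mapsto P_{U+\mathcal L}$ is discontinuous, so we discretize it by counting sign patterns. Write $U$ as the column space of $X\in\mathbb R^{T\times2q}$. For each $\mathcal L$ and each set $b$ of columns, let

$$
Z=(I-P_{\mathcal L})X_b,\qquad g=\det(Z'Z),\qquad G=Z\operatorname{adj}(Z'Z)Z' ,
$$

with $g=1$ and $G=0$ for empty $b$. These are polynomials in $X$ of degree at most $4q$. If $b$ is maximal subject to $g\ne0$, then $P_{U+\mathcal L}=P_{\mathcal L}+G/g$.

Consider all the polynomials $g$ and $G_{\alpha\beta}-kT^{-2}g$, for integers $|k|\le T^2$. If two matrices $X$ give them the same signs, then their projections differ by at most $T^{-2}$ entrywise, for every $\mathcal L$. Hence they differ by at most $T^{-1}$ in norm.

A family of $N$ polynomials of degree at most $D$ in $n\ge2$ real variables has at most $(50DN)^n$ sign patterns in $\{-,0,+\}^N$; see [14, Theorem 6.2.1]. We therefore need at most $p^{CT}$ representative spaces $U$.

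For each representative there are at most $p^{sp}$ choices of the sets $(J_i)_{i\in I}$. For each choice, the sum is chi-squared with at most $p(2q+s+1)$ degrees of freedom. The discretization error is at most $T^{-1}\sum_{i\in I}\|\xi_i\|^2$. Since $P(\chi_n^2>2n+3x)\le e^{-x}$ and $T\le p$, we obtain

$$
P(X_I>Cp\log p)\le e^{-2p}.
$$

A union bound covers all of the at most $2^p$ sets $I$.

Now take any $U$, and let $J_i$ attain $\eta_i(U)$. The directed graph with arrows from $i$ to $J_i\cup\partial i$ has out-degree at most $s+d$. Every subgraph has a vertex of total degree at most $2(s+d)$, so the graph can be properly colored with $2(s+d)+1$ colors. Each color class $I$ contains no edge and satisfies $\sum_{i\in I}\eta_i(U)\le X_I$. Summing over the classes proves (iv). □

### B.2 Lemma B.2 and its proof

Both parts of the next lemma are known devices. Part (a) is the maximal-volume basis argument, and part (b) is leverage sampling as in [7].

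**Lemma B.2.** *Let $\Psi$ have rows $\psi_1',\dots,\psi_n'$, where $\psi_i\in\mathbb R^K$. Let $P$ be the projection onto its column space.*

*(a) Given positive numbers $e_i$, there is a basis $\{\psi_a\}_{a\in A}$ of the span of the $\psi_i$ such that $\psi_i=\sum_{a\in A}c_{ai}\psi_a$ with $\sum_a|c_{ai}|e_a\le Ke_i$ for all $i$.*

*(b) Given $W\in\mathbb R^{T\times n}$, there is a matrix $S=(c_{ai})$ with at most $q$ nonzero rows such that $\psi_i=\sum_ac_{ai}\psi_a$ for all $i$ and $\|WS-WP\|_F^2\le8K\|W\|_F^2/q$.*

*Proof.* Both claims are trivial if $\Psi=0$. For (a), choose a basis of maximal volume among the vectors $\psi_i/e_i$. Cramer's rule gives $|c_{ai}|e_a\le e_i$.

For (b), we may assume that $\Psi$ has $k\le K$ orthonormal columns. Draw $q$ indices independently with probabilities $\pi_a=\|\psi_a\|^2/k$. Let $D$ be diagonal, with $D_{aa}$ equal to the number of draws of $a$ divided by $q\pi_a$, and zero if $\pi_a=0$.

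Put $G=\Psi'D\Psi$ and $W_0=W(I-P)$. Then $G-I$ and $W_0D\Psi$ are averages of independent centered terms, and

$$
\mathbb E\|G-I\|_F^2\le k^2/q,\qquad \mathbb E\|W_0D\Psi\|_F^2\le k\|W\|_F^2/q .
$$

By Markov's inequality, some outcome has $\|G-I\|\le1/2$ and $\|W_0D\Psi\|_F^2\le2k\|W\|_F^2/q$. Take $S=D\Psi G^{-1}\Psi'$. Then $\Psi'S=\Psi'$ and $WS-WP=W_0D\Psi G^{-1}\Psi'$, which gives the bound. □

### B.3 Lemma B.3 and its proof

Suppose Step 1 is run on a set $V$ that omits at most one variable. Let $V_0=\{i\in V:\partial i\subset V\}$. Apply Lemma B.2(a) to $(\phi_i)_{i\in V_0}$ with all $e_i=1$, and call the resulting set $A_0$. Put

$$
\mathcal G=V_0\setminus(A_0\cup\partial A_0).
$$

This set is nonrandom, satisfies $\partial\mathcal G\subset V$, and omits at most $(d+1)(\bar K+1)$ of the $p$ variables. Define

$$
Q^*=\sum_{i\in\mathcal G}\frac{\|\xi_i\|^2}{\hat\sigma_i^2},\qquad 
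\mathcal E(U)=\sum_{i\in\mathcal G}\frac{\|m_i-\hat m_i(U)\|^2}{\hat\sigma_i^2},
$$

$$
\mathcal D(U)=\sum_{i\in\mathcal G}\min\Big\{T,\ \min_{J\subset V\setminus\{i\},\,|J|\le s}\frac{\operatorname{dist}^2(m_i,U+\langle Y_J\rangle)}{\hat\sigma_i^2}\Big\}.
$$

**Lemma B.3.** *On the event of Lemma B.1, the following hold for every such $V$.*

*(i) $1/2\le\hat\sigma_i^2\le2(\bar K+1)^2$ for $i\in\mathcal G$.*

*(ii) If $\dim U\le2q$, then*

$$
\tfrac12\mathcal E(U)-Cp\log p\ \le\ Q(U)-Q^*\ \le\ 2\mathcal D(U)+Cp\log p .
$$

*(iii) $\mathcal E(\hat U)\le Cp\log p$ and $|Q(\hat U)-Q^*|\le Cp\log p$.*

*Proof.* (i) The lower bound is Lemma B.1(ii). For $i\in\mathcal G$, write $\phi_i=\sum_{a\in A_0}c_a\phi_a$ with $\sum_a|c_a|\le K$. By (B.1),

$$
Y_i-\Big(\xi_i-\sum_ac_a\xi_a\Big)\in\langle Y_{\partial i\cup A_0\cup\partial A_0}\rangle . \tag{B.3}
$$

The index set lies in $V\setminus\{i\}$ and has at most $s$ elements. Hence $T\hat\sigma_i^2\le2T(K+1)^2$.

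(ii) Apply (B.2) to each $i\in\mathcal G$, and sum using Lemma B.1(iv). We always have $0\le\|R_i(U)\|^2\le T$. This justifies the cap in $\mathcal D$ and bounds the total contribution of $V\setminus\mathcal G$ by $CT$.

(iii) Fix $l$ and write $\mathcal E=\mathcal E(U_l)$. Let $W$ have columns $w_i=(m_i-\hat m_i(U_l))/\hat\sigma_i$ for $i\in\mathcal G$, and zero columns for $i\in V\setminus\mathcal G$. Then $\|W\|_F^2=\mathcal E$.

The residual matrix is $W+Z$, where $Z$ has columns $\xi_i/\hat\sigma_i$ on $\mathcal G$ and $R_i(U_l)$ elsewhere. Thus $\|Z\|^2\le Cp$. Put $W^\perp=(I-P_{H_l})W$. By the definition of $H_l$ and Weyl's inequality for singular values,

$$
\|W^\perp\|\le\sigma_{q+1}(W+Z)+\|Z\|\le\sqrt{\mathcal E/q}+2\|Z\| .
$$

Restrict $W^\perp$ to the columns in $\mathcal G$, and apply Lemma B.2(b) with $\psi_i=\phi_i/\hat\sigma_i$. Let $A\subset\mathcal G$ index the nonzero rows of $S$. Since $\|W^\perp P\|_F^2\le K\|W^\perp\|^2$,

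$$
\|W^\perp S\|_F^2\le\frac{16K}{q}\mathcal E+\frac{4K}{q}\mathcal E+Cp\le\frac{\mathcal E}{8}+Cp .
$$

Let $U_A$ be the corresponding candidate in (2.5). For $a\in A$,

$$
m_a/\hat\sigma_a-w_a^\perp=\hat m_a(U_l)/\hat\sigma_a+P_{H_l}w_a\in U_A .
$$

Together with (B.1), this gives

$$
m_i/\hat\sigma_i-\sum_ac_{ai}w_a^\perp\in U_A+\langle Y_{\partial i\cup\partial A}\rangle,\qquad i\in\mathcal G.
$$

The index set is admissible in $\mathcal D$ unless $i\in\partial A$, which excludes at most $dq$ variables. Therefore

$$
\mathcal D(U_A)\le\|W^\perp S\|_F^2+dqT\le\mathcal E/8+Cp.
$$

Since $Q(U_{l+1})\le Q(U_A)$, part (ii) yields

$$
\mathcal E(U_{l+1})\le4\mathcal D(U_A)+Cp\log p\le\tfrac12\mathcal E(U_l)+Cp\log p .
$$

Part (ii) also gives $\mathcal E(U_0)\le2pT+Cp\log p$. After $\lceil\log_2T\rceil$ updates we have $\mathcal E(\hat U)\le Cp\log p$. The last claim follows from (ii) and $\mathcal D\le\mathcal E$. □

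### B.4 Lemma B.4 and its proof

The lower bounds replace a variable of high degree by a path of tightly coupled copies. A similar device is used in [12] to pass from a graph minor to the graph.

**Lemma B.4.** *Consider a compact family of positive definite models (2.1) on the same variables, with $K\le1$. Suppose that certain observed variables, called leaves, have degree at most three throughout the family. Suppose every other observed variable $v$ has degree at most $n_v$, where $n_v\ge2$.*

*For all large $w$, each model has a counterpart of degree at most three in which each such $v$ is replaced by $n_v$ variables. The leaf block of $\Omega_\varepsilon$, the leaf rows of $\Phi$, and $\Omega_f$ are unchanged. As $w\to\infty$, uniformly over the family:*

*(i) After an invertible linear map of the observed variables that depends only on $w$ and $(n_v)$, the joint law converges in total variation to the original law times an independent standard Gaussian law.*

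*(ii) For each new variable, $\omega_{ii}$ tends to 1 or 2, and $\phi_i\to0$.*

*(iii) If $K=1$, the lower limit of $\min_{|J|\le r}\Gamma_J$ is at least its original value.*

*Proof.* Introduce copies $v_1,\dots,v_{n_v}$ and modify the quadratic form defined by $\Theta$. Use $v_1$ in the terms $v^2$ and $vf$. Use a different copy in each term joining $v$ to another observed variable. Add $w\sum_k(v_{k+1}-v_k)^2$. Each copy now has at most three observed neighbors. Take the variables $\sqrt w\,v_k$ as the new observations, which gives (ii).

Now change coordinates to the first copies, the leaves, the latent variable, and the increments $\delta_{v,k}=\sqrt w(v_{k+1}-v_k)$. In these coordinates the precision matrix is $\operatorname{diag}(\Theta,I)+O(w^{-1/2})$. This proves positive definiteness and (i).

Any $r$ observed variables of the new model are functions of the increments and of at most $r$ first copies or leaves. Conditional variances are continuous at a positive definite matrix, so (iii) follows. □

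### B.5 Proof of Theorem 2.1

Work on the event of Lemma B.1, with $V=\{1,\dots,p\}$.

*No overcounting.* For $i\in\mathcal G$, let $e_i=1+\|m_i-\hat m_i(\hat U)\|$. Lemma B.3 gives $\sum_{\mathcal G}e_i^2\le Cp\log p$. Apply Lemma B.2(a) to $(\phi_i,e_i)_{i\in\mathcal G}$, and let $U=\langle\hat m_a(\hat U):a\in A\rangle$. Then $|A|\le K$, and by (B.1),

$$
\operatorname{dist}(m_i,U+\langle Y_{\partial i\cup\partial A}\rangle)\le\sum_a|c_{ai}|e_a\le Ke_i .
$$

Hence $\mathcal D(U)\le2K^2\sum_{\mathcal G}e_i^2+dKT\le Cp\log p$. Lemma B.3 now gives $Q_K\le Q(\hat U)+C_0p\log p$ for a suitable $C_0$, which we fix. So $\hat K\le K$. By (2.6) and Lemma B.3, we also have

$$
\mathcal E(\tilde U)\le Cp\log p . \tag{B.4}
$$

*No undercounting.* Suppose $\hat K<k\le K$, so that $\dim\tilde U\le k-1$. Redefine $e_i=1+\|m_i-\hat m_i(\tilde U)\|$. By (B.4), $\sum_{\mathcal G}e_i^2\le Cp\log p$.

Let $J_i$ be the union of $\partial i$ and the set selected in $\hat m_i(\tilde U)$. Then $|J_i|\le s+d$, and

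$$
\operatorname{dist}(F\phi_i+u_i,\langle Y_{J_i}\rangle)\le e_i . \tag{B.5}
$$

Apply Lemma B.2(a) again, and put $J=\bigcup_{a\in A}J_a$. Then $|J|\le r$, and this one set serves all the variables:

$$
\operatorname{dist}(F\phi_i,\tilde U+\langle Y_J\rangle)\le Ke_i,\qquad i\in\mathcal G .
$$

Let $\tilde F=(I-P_{\langle Y_J\rangle})F\Gamma_J^{-1/2}$. Its $K$ singular values are at least $\sqrt{T/2}$ by Lemma B.1(iii). Its column space contains a subspace $\mathcal Z$ of dimension $K-k+1$ orthogonal to $\tilde U$. Put $\mathcal S=\tilde F'\mathcal Z$, which has the same dimension.

Each unit vector $x\in\mathcal S$ equals $\tilde F'z$ for some $z\in\mathcal Z$ with $\|z\|^2\le2/T$. Since $z$ is orthogonal to $\tilde U+\langle Y_J\rangle$,

$$
|x'\Gamma_J^{1/2}\phi_i|=|z'F\phi_i|\le\sqrt{2/T}\,Ke_i,\qquad i\in\mathcal G .
$$

Substituting into (2.4) gives

$$
\nu_k\le\frac{2K^2}{T}\sum_{i\in\mathcal G}e_i^2+(d+1)(\bar K+1)\le\frac{Cp\log p}{T}.
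$$

Taking $C_2$ larger than this constant completes the proof. □

### B.6 Proof of Theorem 2.2

*The two priors.* Put

$$
N_0=\lfloor p^{1/5}\rfloor,\qquad N=\lfloor p^{3/4}\rfloor,\qquad M=\lfloor p/10\rfloor,\qquad \epsilon^2=\frac{\log p}{32T}.
$$

Let $x_1,\dots,x_{N_0}$ be independent $N(0,1/N_0)$ variables with sum $g$. All other noise variables below are independent standard normal.

For each $l\le M$, draw independently and uniformly an index $j\in\{1,\dots,N\}$, an index $k\in\{N+1,\dots,2N\}$, and a sign $a$. These draws are parameters, shared by all $T$ observations. Define proxies $z_1,\dots,z_{2N}$ and leaves $\ell_1,\dots,\ell_M$ by

$$
\begin{aligned}
\text{null:}\quad& z_j=g+\zeta_j, && \ell_l=\epsilon a(z_j-z_k)+e_l,\\
\text{alternative:}\quad& z_j=f+\zeta_j, && \ell_l=\epsilon a(z_j+z_k-2f)+e_l .
\end{aligned}
$$

Under the alternative, $f=\sqrt{1-\tau}\,g+\sqrt\tau\,e_0$ is latent, with $\tau>0$ small. In both cases $(x,z,\ell)$ is observed. The null has no latent variable.

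*The mixtures are close.* As $\tau\to0$, the observed law converges in total variation to the nondegenerate law with $f=g$. Since $\tau$ may depend on $p$ and $T$, it suffices to compare the mixtures at $\tau=0$.

The data on $(x,z)$ then have the same law under both priors, and they determine the vectors $\zeta_j\in\mathbb R^T$. Given these data, the $M$ leaf columns are independent. Their density is $h_-$ under the null and $h_+$ under the alternative, where

$$
h_\pm(y)=\frac1{2N^2}\sum_{j,k}\ \sum_{a,b\in\{-1,1\}:\ ab=\pm1}\varphi(y-\epsilon a\zeta_j-\epsilon b\zeta_k)
$$

and $\varphi$ is the $N(0,I_T)$ density. Put

$$
D_{jk}=\sum_{a,b}ab\,\varphi(y-\epsilon a\zeta_j-\epsilon b\zeta_k),\qquad 
S_{jk}=\sum_{a,b}\varphi(y-\epsilon a\zeta_j-\epsilon b\zeta_k).
$$

The squared Hellinger distance satisfies

$$
H^2=\int(\sqrt{h_+}-\sqrt{h_-})^2\le\int\frac{(h_+-h_-)^2}{h_++h_-}=\frac1{2N^2}\int\frac{(\sum D_{jk})^2}{\sum S_{jk}} .
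$$

Changing the sign of one vector $\zeta$ preserves its law and every $S_{jk}$. It reverses the sign of each $D_{jk}$ that involves it. So all cross terms have expectation zero.

Fix $(j,k)$, and fix $(j',k')$ with $j'\ne j$ and $k'\ne k$. Use $|D_{jk}|\le S_{jk}$, and keep in the denominator only the $(N-1)^2$ pairs disjoint from $(j,k)$. The arithmetic–harmonic mean inequality gives

$$
\mathbb EH^2\le\frac1{2(N-1)^2}\,\mathbb E\int\frac{S_{jk}^2}{S_{j'k'}}
\le\frac8{(N-1)^2}\,\mathbb E\int\frac{\varphi(y-v)^2}{\varphi(y-\tilde v)}\,dy,
$$

where $v$ and $\tilde v$ are independent $N(0,2\epsilon^2I_T)$. The last integral equals $e^{\|v-\tilde v\|^2}$. Its expectation is

$$
(1-8\epsilon^2)^{-T/2}\le e^{8\epsilon^2T}=p^{1/4}.
$$

The total variation distance between the mixtures is therefore at most $(M\,\mathbb EH^2)^{1/2}=O(p^{-1/8})$.

*Reduction to degree three.* By the Chernoff bound, with probability tending to one no proxy is drawn more than $2M/N$ times. Condition both priors on this event.

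Under either prior, the edges of $\Omega_\varepsilon$ join two $x$'s, join an $x$ and a $z$, or lie in a triangle $(\ell_l,z_j,z_k)$. Leaves have degree two. Apply Lemma B.4 to both families, with $n_v=N_0+2N$ for each $x$ and $n_v=N_0+\lceil4M/N\rceil$ for each $z$. This produces $9M+o(p)\le p$ observed variables. Add independent standard normal variables to reach $p$. By Lemma B.4(i), the mixtures remain at distance $o(1)$ if $w$ is large enough.

*Strength.* Consider at most $r$ observed variables of an original alternative model, and adjoin the two proxies of each leaf among them. Given the selected $x$'s, the variance of $f$ is at least $1-r/N_0\ge1/2$. Each of at most $2r$ proxies adds one to its conditional precision. Each of at most $r$ leaves then adds $4\epsilon^2\le1$.

By Lemma B.4(iii), the final model has $\Gamma_J\ge1/(3r+3)$ for all $|J|\le r$ when $w$ is large. Every leaf has $\phi_i^2=4\epsilon^2$. For large $p$,

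$$
\nu_1\ge\frac{4M\epsilon^2}{3r+3}\ge\frac{p\log p}{264(r+1)T}.
$$

Lemma B.4(ii) gives $\max_i\Pi_{ii}\le1/M\le12/p$. The priors are thus supported on $\mathcal M_0$ and $\mathcal M_1(\nu)$. For any test, the sum of the two average error probabilities is $1-o(1)$. □

### B.7 Proof of Proposition 2.1

In this proof, constants depend on $M$ and $\bar K$, and we do not rescale the observed variables. Normalize $\operatorname{cov}(f_t)=I$. Taking $J=\emptyset$ in (2.4) shows that $B'B\succeq M^{-3}\nu_KI$.

Let $\tau=\operatorname{tr}(\Omega_\varepsilon^{-1})$, and let $P_B$ project onto the column space of $B$. By Bernstein's inequality and a net argument, with probability tending to one,

$$
\|EE'-\tau I\|\le C\sqrt{pT},\qquad \|EP_B\|^2\le CT,\qquad F'F\succeq TI/2 .
$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $YY'$. Since $Y-E$ has rank at most $K$, interlacing gives $|\lambda_k-\tau|\le C\sqrt{pT}$ for $K<k\le T-K$. For a unit vector $u$ in the column space of $F$,

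$$
\|Y'u\|^2\ge\|E'u\|^2+\tfrac12\|BF'u\|^2-2\|P_BE'u\|^2\ge\tau-C\sqrt{pT}+\frac{T\nu_K}{4M^3}.
$$

Thus $\lambda_K$ obeys the same lower bound. For a suitable constant $C'$, the estimator $\#\{k\le\bar K:\lambda_k-\lambda_{\bar K+1}>C'\sqrt{pT}\}$ has the stated property. □

### B.8 Proof of Theorem 2.3

*Part (a).* Fix $i$ and consider the run with $i$ deleted. Its set $\mathcal G$ contains neither $i$ nor a neighbor of $i$.

Choose coordinates on the span of the $\phi_a$ in which $\sum_{a=1}^p\phi_a\phi_a'=I$. Then $\|\phi_a\|^2\le\mu/p$. As $\mathcal G$ omits boundedly many variables, Conditions 2 and 3 give $\sum_{\mathcal G}\phi_a\phi_a'\succeq I/2$. Hence $\phi_i=\sum_{\mathcal G}c_a\phi_a$ for some $c$ with $\|c\|^2\le2\mu/p$.

It follows that, for any positive numbers $e_a$, there is such a representation with at most $K$ nonzero coefficients and

$$
\sum_a|c_a|e_a\le\Big(\frac{2\mu}{p}\sum_{a\in\mathcal G}e_a^2\Big)^{1/2}. \tag{B.6}
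$$

Indeed, the bound is the Cauchy–Schwarz inequality. If the vectors in the support are linearly dependent, move along a dependence in a direction that does not increase the left side, until a coefficient vanishes. Repeat until they are independent.

Take $e_a=1+\|m_a-\hat m_a(\hat U)\|$. By Lemma B.3 and (B.6), the vector

$$
x=m_i-\sum_ac_a\{m_a-\hat m_a(\hat U)\}
$$

satisfies $\|m_i-x\|^2\le C\mu\log p$. By (B.1), it lies in the span of at most $d+K(d+1)\le s$ of the regressors in Step 3.

These regressors and $m_i$ are functions of $(F,Y_{\{i\}^c})$, which is independent of $\xi_i$. There are at most $(2p)^s$ sets of $s$ regressors. With probability at least $1-(2p)^{-1}$, simultaneously for all $i$ and all such sets, the projection of $\xi_i$ onto the span of the set and $m_i$ has squared norm at most $C\log p$.

Apply (B.2) to $x$ and to the best fit. This gives

$$
\max_i\|\hat\xi_i-\xi_i\|^2\le C\mu\log p .
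$$

With Lemma B.1(i), we get $\max_{i,j}|\hat\xi_i'\hat\xi_j/T-\omega_{ij}|\le C\sqrt{\mu\log p/T}$. This is at most $1/2$ when $C_1$ is large. Substitution into (2.7) proves (a).

*Part (b).* Return to the run on all variables. The proof of Theorem 2.1 gives $\hat K=K$ on the same event. Reparametrize $f_t$ so that $\sum_i\phi_i\phi_i'=I_K$. Then (2.4) implies $\Gamma_J\succeq\nu_KI$. With $\gamma=\sqrt{T\nu_K/2}$, Lemma B.1(iii) gives

$$
\operatorname{dist}(Fx,\langle Y_J\rangle)\ge\gamma\|x\|,\qquad x\in\mathbb R^K,\ |J|\le r . \tag{B.7}
$$

Define $e_i$ and $J_i$ as in (B.5), now for all $i$. We first bound $e_i$ for $i\notin\mathcal G$. Take the representation (B.6) with unit weights, and argue as in (B.3). This gives $\hat\sigma_i^2\le C\mu$, and hence $e_i^2\le C\mu T$. Combined with (B.4), it shows that $\|e\|^2\le C\mu p\log p$. So $K\|e\|\le\gamma/2$ when $C_2$ is large.

Apply Lemma B.2(a) to $(\phi_i,e_i)_{i\le p}$, and put $J_A=\bigcup_{a\in A}J_a$. For $x=\sum_{a\in A}\delta_a\phi_a$, define

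$$
\|x\|_A=\sum_a|\delta_a|e_a,\qquad Lx=\sum_a\delta_au_a .
$$

We have $\|\phi_i\|_A\le Ke_i$ and $x=\sum_i(\phi_i'x)\phi_i$. Together with (B.5), these give

$$
\operatorname{dist}(Fx+Lx,\langle Y_{J_A}\rangle)\le\|x\|_A\le K\|e\|\|x\|\le\gamma\|x\|/2 .
$$

By (B.7), $L$ is injective, so it maps $\mathbb R^K$ onto $\tilde U$. Put $\hat\phi_i=L^{-1}u_i$. Since $|J_A\cup J_i|\le r$,

$$
\begin{aligned}
\gamma\|\hat\phi_i-\phi_i\|&\le\operatorname{dist}\big(F(\hat\phi_i-\phi_i),\langle Y_{J_A\cup J_i}\rangle\big)\\
&\le\|\hat\phi_i\|_A+e_i\le\tfrac\gamma2\|\hat\phi_i-\phi_i\|+(K+1)e_i .
\end{aligned}
$$

Therefore $\sum_i\|\hat\phi_i-\phi_i\|^2\le C\mu p\log p/(T\nu_K)$.

The matrix with rows $\hat\omega_{ii}^{1/2}\hat\phi_i'$ has rank $K$, and $\hat\Pi$ projects onto its column space. By (a) and $\nu_K\le p$, it is within spectral distance $C\sqrt{\mu p\log p/(T\nu_K)}$ of the orthonormal matrix $(\phi_1,\dots,\phi_p)'$. This distance bounds $\|(I-\hat\Pi)\Pi\|=\|\hat\Pi-\Pi\|$. □

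### B.9 Proof of Theorem 2.4

We embed a dense Gaussian model of dimension about $\sqrt p$. A residual variance is hard to estimate when the design covariance is unknown [25]. We express this through the standard second-moment calculation for a negative spike [19].

Let $N=\lfloor\sqrt p/2\rfloor$ and $M=\lfloor p/2\rfloor$. Observe $x\in\mathbb R^N$ and leaves $\ell_i=f+e_i$, $i\le M$, with independent standard normal $e_i$. Compare

$$
(x',f)'\sim N(0,I_{N+1})\qquad\text{and}\qquad (x',f)'\sim N(0,I_{N+1}-(1-\tau)uu'),
$$

where $u$ is uniform on the unit sphere and $0<\tau<1$. Let $\tilde u$ be an independent copy of $u$. Even if $f$ is revealed, the chi-squared divergence of the second mixture from the first law satisfies

$$
1+\chi^2=\mathbb E\{1-(1-\tau)^2(u'\tilde u)^2\}^{-T/2}\le\frac{\mathrm B(1/2,(N-T)/2)}{\mathrm B(1/2,N/2)}\to1 .
$$

Here $\mathrm B$ is the beta function, and we used $(u'\tilde u)^2\sim\operatorname{Beta}(1/2,N/2)$ and $T=o(N)$. The bound is uniform in $\tau$.

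Restrict $u$ to the compact set where $\max_ku_k^2\le1/(2r+2)$ and $|u_{N+1}|\ge1/N$. Its probability tends to one. In the first model $\Omega_f=M+1$. In the second,

$$
\Omega_f=M+1+(\tau^{-1}-1)u_{N+1}^2\ge100M
$$

for small enough $\tau$. By (2.2), the leaf block of $\Omega$ is $I-\mathbf 1\mathbf 1'/\Omega_f$. The blocks under the two hypotheses are therefore more than $2/3$ apart in spectral norm for large $p$.

Apply Lemma B.4 with $n_v=N$ for each coordinate of $x$, and add independent standard normal variables to reach $p$. The leaf blocks of $\Omega$ are unchanged. For large $w$, the two observed laws remain at total variation distance $o(1)$. Also $1/2\le\omega_{ii}\le3$ for all $i$, and $\max_i\Pi_{ii}\le1/M$.

It remains to check the strength. The covariance matrix of $f$ and any $r$ coordinates of $x$ is at least $I/2$. Each leaf adds one to the conditional precision of $f$. By Lemma B.4(iii), $\Gamma_J\ge1/(r+3)$ for $|J|\le r$ and large $w$. Thus $\nu_1\ge M/(r+3)\ge p/(3r+9)$, and all the models lie in $\mathcal M$.

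An estimator with error less than $1/3$ identifies the hypothesis. So the probability of an error of at least $1/3$ is at least $1/2-o(1)$ under some model in $\mathcal M$. □
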